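# Guided by the Routers: Exact Recovery of Soft-Routed Quadratic Experts without Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao and Kyrillidis (2025) study a sigmoid-routed Mixture-of-Experts (MoE) with cubic experts, in which each expert selects a teacher feature and its router follows. We ask whether the guidance can run the other way. Quadratic experts give a clean test, because without routing they can determine only the span of the teacher's experts. We prove that jointly trained routers supply the missing information. For any fixed number of experts, any sigmoid temperature and generic initial norms, gradient flow recovers every router and expert in time $\Theta(\log d)$, with probability tending to one as the dimension $d$ grows. The student has exactly as many experts as the teacher, and nothing is pruned. We also show that polynomially weak routing leaves the loss with no spurious local minima in any admissible dimension. At arbitrary temperature, the same holds for both stages of a two-stage procedure.

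## 1 INTRODUCTION

Training a Mixture-of-Experts is a circular task. A router needs specialized experts in order to learn where to send an input, and an expert needs a selective router in order to specialize. Liao and Kyrillidis (2025) describe one way out of this circle. Their experts are cubic Hermite polynomials, so the average of the experts already determines the teacher's features. Each expert can find a feature on its own and then pull its router along.

This paper asks the converse question. *If the experts cannot identify the teacher by themselves, can the routers guide them?*

We keep the architecture, the orthonormal teacher and the loss of that work, and lower the degree of the experts from three to two. The average of the experts then depends only on $\sum_i w_iw_i^\top$, so all orthonormal bases of the correct subspace fit equally well. Only the routers can distinguish these bases, and the routers start nearly orthogonal to the teacher.

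**Contributions.** The answer is yes, and no spare experts are needed.

- With routing switched off, the experts stay far from the teacher's when there are many of them (Proposition 1).
- With joint training, gradient flow recovers the router-expert pairs one at a time, at explicit times of order $\log d$ (Theorem 1). This covers every temperature, including the standard sigmoid.
- For weak routing, every point of the parameter space has negative curvature or satisfies a linear error bound (Theorem 2). All constants are polynomial in the number of experts and independent of $d$.
- At every temperature, both stages of a two-stage procedure are free of spurious second-order critical points (Theorem 3).

**Notations.** We write $[m]=\{1,\dots,m\}$. Norms are Euclidean or Frobenius for parameters, operator norms for derivatives, and $L^2(\mathcal N(0,I_d))$ for functions. The symbols $\nabla,\nabla^2$ denote Riemannian derivatives, and $D$ denotes the ambient derivative. A *second-order critical point* has zero gradient and positive semidefinite Hessian.

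## 2 RELATED WORKS

**Training Mixture-of-Experts.** Makkuva et al. (2019, 2020) learn the experts first and the gate afterwards, using moments or specially designed losses. Chen et al. (2022) and Kawata et al. (2025) study clustered data. The closest analyses of joint training are Liao and Kyrillidis (2025), on a time scale of $\sqrt d$, and Candocia et al. (2026), for linear experts on separated clusters with a least-squares warm start. Both use order $m\log m$ student experts for $m$ teacher experts. We know of no earlier global guarantee for joint training on the squared loss with exactly $m$ experts, for general $m$. Our proofs use no result from these papers.

**Learning Multi-Index Models.** Ren and Lee (2024) observed that a second Hermite component finds the relevant subspace and higher components find directions within it. They use the correlation loss, $\tilde O(m)$ neurons and a final regression. Zhou et al. (2026) treat interacting neurons under the squared loss at width at least $d^3$. In those models the activation itself breaks the rotational symmetry. Here it is broken by a second set of unknown vectors, which must be learned at the same time. Ren et al. (2025) analyze sequential recovery for information exponents above two. Our passage from saddle to saddle follows the approach of Li et al. (2021). Giving units unequal weights to break a symmetry is an old device in subspace learning (Oja et al., 1992).

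**Landscapes on the Orthogonal Group.** Our reduced objective is related to $\ell_4$ maximization (Zhai et al., 2020). Jin (2026) proved that the latter has no spurious local maxima by exhibiting a rank-two ascent direction. Lemma 6 uses the same kind of direction. For our objective a rotation alone can be flat, so a router has to move with it.

## 3 PRELIMINARY AND SET-UP

**Student model.** For unit vectors $\theta=(v_i,w_i)_{i\in[m]}$ in $\mathbb R^d$, let
$$f(\theta,x)=\sum_{i=1}^m h_i(x),\qquad h_i(x)=\pi(v_i^\top x)\,\sigma(w_i^\top x),$$
where $\sigma(z)=z^2-1$ and $\pi(z)=(1+e^{-\beta z})^{-1}$. The standard sigmoid has inverse temperature $\beta=1$.

**Data and Teacher Model.** The teacher $f^\star=\sum_{j=1}^m h_j^\star$ has the same form. Its routers $u_1,\dots,u_m$ and experts $e_1,\dots,e_m$ are jointly orthonormal. Let $P$ be the projection onto $E^\star=\operatorname{span}\{e_j\}$. Let $\Theta^\star$ be the set of parameters equal to the teacher's up to relabeling and signs of the experts. The loss is
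$$\mathcal L(\theta)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\big(f(\theta,x)-f^\star(x)\big)^2 .$$

**Training.** As in Liao and Kyrillidis (2025), $v_i$ and $w_i$ are normalizations of raw weights. Gradient flow on the raw weights conserves their norms and induces
$$\dot v_i=-\nu_i\nabla_{v_i}\mathcal L,\qquad \dot w_i=-\eta_i\nabla_{w_i}\mathcal L, \tag{1}$$
where $\nu_i,\eta_i$ are the inverse squared norms. The initial directions are independent and uniform on the sphere.

**Two formulas for the loss.** Write $\pi=\frac12+\frac\beta4\tau$ with $\tau(z)=\frac2\beta\tanh\frac{\beta z}2$, and put $W=[w_1,\dots,w_m]$. Separating the even and odd parts in $x$ gives
$$\mathcal L=\mathcal L_0+\tfrac{\beta^2}{16}\mathcal L_1,\qquad \mathcal L_0=\tfrac14\|WW^\top-P\|^2, \tag{2}$$
$$\mathcal L_1=\tfrac12\Big\|\sum_i\tau(v_i^\top x)\sigma(w_i^\top x)-\sum_j\tau(u_j^\top x)\sigma(e_j^\top x)\Big\|^2 .$$

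For standard Gaussians $z,z'$ with correlation $\alpha$, let
$$\kappa(\alpha)=\mathbb E\big[\tanh\tfrac{\beta z}2\tanh\tfrac{\beta z'}2\big],\qquad k=1+\kappa .$$
By Hermite expansion, $\kappa$ is an odd power series with nonnegative coefficients. It is smooth on $[-1,1]$, with $\kappa'(0)>0$ and $\kappa(1)<1$.

Put $\alpha_{ij}=v_i^\top u_j$ and $\gamma_{ij}=w_i^\top e_j$. Call $\theta$ *split* if all routers, of student and teacher, are orthogonal to all experts. At a split point, independence gives
$$\mathcal L=\tfrac14\sum_{i,l}k(v_i^\top v_l)(w_i^\top w_l)^2-\tfrac12\sum_{i,j}k(\alpha_{ij})\gamma_{ij}^2+\tfrac m4k(1). \tag{3}$$

**Proposition 1.** *Let $m\ge2$. Fix the student's gates at $\frac12$ and train its experts by (1). At any given time, $\max_{i,j}\gamma_{ij}^2\le 8\log m/m$ with probability at least $1-2m^{-2}$.*

*Proof.* The loss is now $\mathcal L_0$ plus a constant. Both it and the initial law are invariant under orthogonal maps of $E^\star$, so the law of $Pw_i(t)$ is invariant too. The spherical cap bound gives $\Pr(|\gamma_{ij}|\ge s)\le2e^{-ms^2/2}$. Take a union bound. ∎

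## 4 MAIN RESULT: ROUTER-GUIDED FEATURE LEARNING

Once the routers are trained, the same student recovers the whole teacher.

**Theorem 1.** *Fix $m\ge1$, $\beta>0$ and $\nu_1,\dots,\nu_m>0$. For Lebesgue-almost every $\eta_1>\dots>\eta_m>0$ there is $c>0$ with the following property. Put*
$$T_i=\frac{\log d}{2\eta_i}.$$
*For every $\delta\in(0,1)$ there are $K$ and $d_0$ such that, for $d\ge d_0$, with probability at least $1-\delta$ there is a permutation $(j_1,\dots,j_m)$ of $[m]$ satisfying:*

- *(Waiting pairs) For $t\le T_i-K$, the inner products of $v_i$ and $w_i$ with all teacher vectors have modulus at most $\delta$.*
- *(Recovered pairs) For all $t\ge T_i+K$, we have $v_i^\top u_{j_i}\ge1-\delta$ and $|w_i^\top e_{j_i}|\ge1-\delta$.*
- *(Convergence) $\theta(t)$ converges to a point of $\Theta^\star$, and $\mathcal L(\theta(T_m+K+t))\le\delta e^{-ct}$ for $t\ge0$.*

**Generic norms.** The condition on the $\eta_i$ holds almost surely, after relabeling, if the experts' initial norms are drawn from any joint density. Independent norms uniform on $[1,1.01]$ suffice.

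**Sharp transitions.** Each pair is learned in a window whose length does not grow with $d$. The constants $K$ and $d_0$ depend on $m,\beta,\nu,\eta,\delta$, and we do not bound them explicitly.

### 4.1 Guided by the Routers: A Proof Sketch of Theorem 1

**One pair at a time.** Suppose that only pair $i$ moves, and let $J$ index the teacher pairs not yet recovered. Dropping the index $i$, formula (3) gives, for $j\in J$,
$$\dot\gamma_j=\eta\,(k(\alpha_j)-\lambda)\gamma_j,\qquad \dot\alpha_j=\tfrac\nu2\big(\kappa'(\alpha_j)\gamma_j^2-\mu\alpha_j\big), \tag{4}$$
where $\lambda=\sum_Jk(\alpha_j)\gamma_j^2$ and $\mu=\sum_J\kappa'(\alpha_j)\alpha_j\gamma_j^2$. Hence
$$\frac d{dt}\log\frac{\gamma_j^2}{\gamma_{j'}^2}=2\eta\big(\kappa(\alpha_j)-\kappa(\alpha_{j'})\big). \tag{5}$$
An expert's preference between two teacher features therefore changes *only* through its router. The router picks up the expert's initial imbalance and amplifies it until one feature remains.

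**No duplicates.** A recovered feature still attracts a waiting expert $l$, but at a rate below $\eta_l/2$. Unrecovered features attract it at rate $\eta_l$. Over a time of order $\log d$, the latter dominate.

**No ties.** Each recovery changes the overlaps of the waiting experts at leading order, which could erase or tie them. We show that this change is a linear map that depends analytically on $\eta_l$ and is a coordinate projection at $\eta_l=0$. It is therefore onto for almost every $\eta_l$, and ties have probability zero.

Appendix A contains the complete proof.

## 5 THE LANDSCAPE IN EVERY DIMENSION

The results of this section require neither a large dimension nor unequal norms.

### 5.1 Weak Routing

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $m\ge2$, $d\ge2m$ and $0<\beta\le cm^{-4}$. Every $\theta$ satisfies at least one of:*

- *(Negative curvature) $\lambda_{\min}(\nabla^2\mathcal L(\theta))\le-c\beta^2m^{-3}$.*
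- *(Error bound) $\operatorname{dist}(\theta,\Theta^\star)\le C\beta^{-2}m^4\|\nabla\mathcal L(\theta)\|$.*

*In particular, the set of second-order critical points is exactly $\Theta^\star$.*

At $\beta=0$ every orthonormal basis of $E^\star$ is optimal. Arbitrarily weak routing thus removes all the wrong bases and creates no new local minimum.

Theorem 2 is a quantitative strict-saddle property in the spirit of Ge et al. (2015). For a smooth diffeomorphism, the points whose iterates converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019). Applied to the time-one map of (1), this shows that the flow almost surely does not converge to a point outside $\Theta^\star$. This holds for all rates, including equal ones.

*Sketch of Proof.* The term $\mathcal L_0$ forces the experts near an orthonormal basis of $E^\star$. It is constant along rotations of $E^\star$ and motions of the routers, so these directions test $\mathcal L_1$ alone. Away from the teacher, a plane rotation combined with the motion of one router has negative curvature. See Appendix B.

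### 5.2 Arbitrary Temperature

At a general temperature, one can first train the experts with the gates fixed at $\frac12$. One then keeps the experts orthonormal in the subspace found, and keeps the routers orthogonal to that subspace.

**Theorem 3.** *Let $m\ge2$, $d>2m$ and $\beta>0$.*

- *(First stage) The second-order critical points of $\mathcal L_0$ are exactly the orthonormal bases of $E^\star$.*
- *(Second stage) On the manifold where $W$ is such a basis and every $v_i$ is orthogonal to $E^\star$, the set of second-order critical points of $\mathcal L$ is exactly $\Theta^\star$.*

The proof is in Appendix C.

## 6 CONCLUSION

In a soft-routed MoE with quadratic experts, the experts find a subspace and the routers select the basis. This suffices for exact recovery with no spare experts. Two questions remain open.

**Equal norms with the standard sigmoid.** Theorem 1 uses unequal norms, Theorem 2 uses weak routing, and Theorem 3 changes the procedure. None of them covers plain gradient flow with equal norms at $\beta=1$.

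**Correlated routers.** We use orthogonality of the teacher's routers to order the coordinates in (4). It would be interesting to know whether distinct routers are enough.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Reduction to a Fixed Dimension

The loss is a function of the Gram matrix of the $4m$ student and teacher vectors. Price's identity $\partial_{\Sigma_{ab}}\mathbb E\phi=\mathbb E\,\partial_a\partial_b\phi$, for $a\ne b$, shows that this function is smooth up to the boundary of the convex set of such matrices. For a student vector $z$,
$$\nabla_z\mathcal L=\sum_{z'\ne z}\frac{\partial\mathcal L}{\partial(z^\top z')}\big(z'-(z^\top z')z\big). \tag{6}$$
Negating all experts, the teacher's included, preserves the loss and negates exactly the router-expert inner products. At a split point, the derivatives with respect to those inner products therefore vanish. The other derivatives can be read from (3).

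By (6), the flow stays in the span of the initial vectors. Gram–Schmidt identifies this span with $\mathbb R^{4m}$, with orthonormal basis $u_j,e_j,\hat v_i,\hat w_i$. The vector field no longer depends on $d$.

Put $\varepsilon=d^{-1/2}$. The random initial inner products, divided by $\varepsilon$, converge in law to independent standard Gaussians. By Skorokhod's theorem we may assume almost sure convergence. Thus, with $S_0=(\hat v_i,\hat w_i)_i$,
$$\theta(0)=S_0+O(\varepsilon),\qquad \varepsilon^{-1}(\gamma_{lj}(0))_{j\in[m]}\to g_l, \tag{7}$$
where the $g_l$ are independent $\mathcal N(0,I_m)$. Constants in this appendix may depend on the fixed parameters and on the sample, but not on $d$.

Given distinct $j_1,\dots,j_i$, put $J_i=[m]\setminus\{j_1,\dots,j_i\}$. Let $S_i$ be a point with $(v_a,w_a)=(u_{j_a},\pm e_{j_a})$ for $a\le i$ and $(v_l,w_l)=(\hat v_l,\hat w_l)$ for $l>i$. The signs are immaterial, and we take them positive in computations.

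### A.2 Waiting Pairs and Saddles

Let $Y_l$ list the inner products of $w_l$ with all other vectors. For $a\ne l$, we name its entries
$$y_j=w_l^\top e_j,\quad \psi_a=w_l^\top w_a,\quad \xi_j=w_l^\top u_j,\quad \zeta_a=w_l^\top v_a,\quad \rho=w_l^\top v_l .$$
Call $\theta$ *$l$-idle* if it is split, the student's experts are mutually orthogonal, and $v_l,w_l$ are orthogonal to all other vectors.

**Lemma 1.** *Along (1), $\|\dot v_l\|+\|\dot w_l\|\le C\|Y_l\|$ and $\dot Y_l=A_l(\theta)Y_l$, with $A_l$ Lipschitz. At an $l$-idle point, $A_l(\theta)$ is the matrix of the system*
$$\begin{aligned}
\dot y_j&=\eta_l\Big(y_j-\sum_{a\ne l}\gamma_{aj}\psi_a\Big),\\
\dot\psi_a&=\sum_j\big(\eta_l+\eta_ak(\alpha_{aj})\big)\gamma_{aj}y_j-(\eta_l+\eta_a+\eta_a\lambda_a)\psi_a,\\
\dot\zeta_a&=\tfrac{\nu_a}2\sum_j\kappa'(\alpha_{aj})\gamma_{aj}^2(\xi_j-\alpha_{aj}\zeta_a),\\
\dot\xi_j&=0,\qquad \dot\rho=-(\eta_l+\nu_l)\chi\rho ,
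\end{aligned} \tag{8}$$
*where $\lambda_a=\sum_jk(\alpha_{aj})\gamma_{aj}^2$ and $\chi=\operatorname{Cov}(\tanh^2\frac{\beta z}2,z^2)>0$ for $z\sim\mathcal N(0,1)$.*

*Proof.* Let $h=\pi(v^\top x)\sigma(w^\top x)$ be any other student or teacher term. Two Gaussian integrations by parts give
$$\mathbb E[h_lh]=\mathbb E\big[(w_l^\top\partial_x)^2\big(\pi(v_l^\top x)h\big)\big]. \tag{9}$$
This is a quadratic form in $Y_l$ whose coefficients are smooth in the remaining inner products. Since $\mathbb E\sigma=\mathbb E\sigma'=0$, it equals $\frac12k(v_l^\top v)(w_l^\top w)^2$ when $w\perp v,v_l$.

Next, $\sigma^2=He_4+4He_2+2$ gives $\frac12\|h_l\|^2=\frac14k(1)+\frac\chi2\rho^2+\chi'\rho^4$ for a constant $\chi'$. Let $\mathcal L^{-l}$ be the loss with pair $l$ deleted. Then
$$\mathcal L=\mathcal L^{-l}+\tfrac14k(1)+\mathcal Q_l(Y_l)+\chi'\rho^4, \tag{10}$$
where $\mathcal Q_l$ is a quadratic form with smooth coefficients. At an $l$-idle point,
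$$2\mathcal Q_l=\sum_{a\ne l}\psi_a^2-\sum_jy_j^2+\chi\rho^2 .$$

The speed bound follows from (10). By (6) and (10), each derivative $\dot w_l^\top z+w_l^\top\dot z$ is a polynomial in $Y_l$ with smooth coefficients and no constant term. This gives $A_l$. Its linear terms at an $l$-idle point are (8), by (3) and the formula for $\mathcal Q_l$. ∎

Let $\Pi_i$ be the projection of $Y_l$ onto the coordinates $(y_j)_{j\in J_i}$. We identify its range with $\mathbb R^{J_i}$. The flow (1) is the gradient flow for the metric
$$\|\delta\theta\|_*^2=\sum_a\big(\|\delta v_a\|^2/\nu_a+\|\delta w_a\|^2/\eta_a\big).$$

**Lemma 2.** *The point $S_i$ is an equilibrium, and:*

*(a) The loss $\mathcal L^{(i)}$ of the student formed by the first $i$ pairs has a nondegenerate local minimum at $S_i$.*

*(b) For $l>i$, $e^{t(A_l(S_i)-\eta_l)}\to\Pi_i$ as $t\to\infty$.*

*(c) For $i<m$, the linearization of (1) at $S_i$ is self-adjoint in the $*$-metric. Its largest eigenvalue is $\eta_{i+1}$. The corresponding eigenspace consists of the displacements of $w_{i+1}$ in $\operatorname{span}\{e_j:j\in J_i\}$.*

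*Proof.* The gradient vanishes by (3) and (6). Relabel the teacher so that $j_a=a$.

(a) The teacher's terms are mutually orthogonal, so
$$\mathcal L^{(i)}=\tfrac12\Big\|\sum_{a\le i}(h_a-h_a^\star)\Big\|^2-\sum_{a\le i<j}\mathbb E[h_ah_j^\star]+\text{const}.$$
By the argument for (9), applied in the direction $e_j$, the term $\mathbb E[h_ah_j^\star]$ equals $\frac12\gamma_{aj}^2$ up to third-order terms. The Hessian form is therefore
$$\|H_{\rm even}\|^2+\|H_{\rm odd}\|^2-\sum_{a\le i<j}(e_j^\top\delta w_a)^2,$$
where $H_{\rm even}=\sum_{a\le i}(e_a^\top x)(\delta w_a^\top x)$ and
$$H_{\rm odd}=\sum_{a\le i}\Big[\pi'(u_a^\top x)\,(\delta v_a^\top x)\,\sigma(e_a^\top x)+\tanh\tfrac{\beta u_a^\top x}2\,(e_a^\top x)(\delta w_a^\top x)\Big].$$
Bessel's inequality for the monomials $(e_a^\top x)(e_j^\top x)$, $a\le i<j$, shows that the form is at least $\|H_{\rm odd}\|^2$.

Suppose $H_{\rm odd}\equiv0$, and continue it analytically in the coordinate $u_a^\top x$. The summands with other indices are polynomials in this coordinate. The function $\pi'$ has infinitely many double poles, at which the $\tanh$ factor has simple poles. So the polynomial multiplying $\pi'$ vanishes, and then so does the one multiplying $\tanh$. Thus $\delta v_a=\delta w_a=0$.

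(b) At $S_i$, system (8) is block diagonal. Each $y_j$ with $j>i$ is a block with eigenvalue $\eta_l$. For $a\le i$, the block $(y_a,\psi_a)$ has characteristic polynomial
$$s^2+\eta_a(1+k(1))\,s-\eta_a\eta_l, \tag{11}$$
whose roots are real and less than $\eta_l/2$. The rest of the system is triangular with nonpositive diagonal.

(c) Apply (10) to $l=m,\dots,i+1$ in turn. The Hessian form of $\mathcal L$ is that of $\mathcal L^{(i)}$ plus
$$\sum_{l>i}\Big(\sum_{a<l}\big(\delta(w_l^\top w_a)\big)^2+\chi\big(\delta(w_l^\top v_l)\big)^2-\|P\delta w_l\|^2\Big).$$
The total is at least $-\eta_{i+1}\|\delta\theta\|_*^2$. Equality holds exactly when only $w_{i+1}$ moves, within $E^\star$ and orthogonally to $e_1,\dots,e_i$. ∎

### A.3 One Transition

Call a nonzero vector *regular* if it has a unique coordinate of largest modulus.

**Lemma 3.** *For each $q\in\mathbb R^{J_{i-1}}$ there is exactly one solution $\Gamma$ of (1) on $\mathbb R$ such that, as $t\to-\infty$,*
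$$\Gamma(t)-S_{i-1}=O(e^{\eta_it}),\qquad e^{-\eta_it}\gamma_{ij}(t)\to q_j\quad(j\in J_{i-1}).$$
*Along $\Gamma$ only pair $i$ moves, and $\Gamma(t)$ is $l$-idle for all $l>i$. If $q$ is regular with largest coordinate $j_i$, then $\Gamma(t)\to S_i$ exponentially fast as $t\to\infty$.*

*Proof.* Drop the index $i$ and write $J=J_{i-1}$. In a chart at $S_{i-1}$, the flow is $\dot X=BX+N(X)$, with $N$ vanishing to second order. Lemma 2(c) gives $\|e^{tB}\|\le Ce^{\eta t}$ for $t\ge0$. Hence the solutions that are $O(e^{\eta t})$ at $-\infty$ are exactly the fixed points of
$$X(t)=e^{\eta t}q+\int_{-\infty}^te^{(t-s)B}N(X(s))\,ds,$$
with $q$ in the top eigenspace. For large $K$, this map is a contraction on a ball for the norm $\sup_{t\le-K}e^{-\eta t}\|X(t)\|$. This proves existence and uniqueness.

Consider the submanifold where $v_i\in\operatorname{span}(\hat v_i,u_j:j\in J)$ and $w_i\in\operatorname{span}(\hat w_i,e_j:j\in J)$, with the other pairs as in $S_{i-1}$. It is invariant by (3) and (6), and its tangent space contains the top eigenspace. The same construction works inside it. By uniqueness, $\Gamma$ lies in it and solves (4).

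Suppose $q$ is regular. Call its largest coordinate $1$, and put $p_j=\gamma_j^2$. Integrating (4) from $-\infty$ gives $\alpha_j\ge0$ at all times, and
$$\alpha_j=\frac{\nu\kappa'(0)}{4\eta}q_j^2e^{2\eta t}+o(e^{2\eta t})\qquad(t\to-\infty).$$
So for $j\ne1$ we initially have $p_1>p_j$ and $\alpha_1>\alpha_j$. While both hold, $p_j/p_1$ is nonincreasing by (5), and
$$\tfrac d{dt}(\alpha_1-\alpha_j)\ge\tfrac\nu2\big[\kappa'(0)(p_1-p_j)-\kappa'(1)(\alpha_1-\alpha_j)\big]. \tag{12}$$
Both inequalities therefore persist, and $p_j/p_1\le q_j^2/q_1^2<1$.

On this submanifold $\mathcal L=\text{const}-\lambda/2$, so $\lambda$ is nondecreasing. Thus $p_1\ge\lambda/(2m)$ is bounded away from zero for $t\ge0$. By (12), so is $\alpha_1-\alpha_j$, and (5) gives $p_j\to0$.

For $p_0=1-\sum_Jp_j$, we have $\frac d{dt}\log(p_0/p_1)=-2\eta k(\alpha_1)\le-2\eta$. Hence $p_1\to1$. Now $\dot\alpha_1=\frac\nu2\kappa'(\alpha_1)(1-\alpha_1^2)+o(1)$ and $\alpha_1\ge0$, so $\alpha_1\to1$. Along $\Gamma$, the first $i$ pairs follow the gradient flow of $\mathcal L^{(i)}$, so Lemma 2(a) gives an exponential rate. ∎

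The next lemma describes what this transition does to a waiting expert.

**Lemma 4.** *Let $\Gamma$ be the orbit of a regular vector, let $l>i$, and let $q'\in\mathbb R^{J_{i-1}}$. The equation*
$$\dot Z=\big(A_l(\Gamma(t))-\eta_l\big)Z,\qquad Z(-\infty)=q',$$
*has a unique solution. It is bounded, and $\Pi_iZ(t)\to\Phi_\Gamma(\eta_l)q'$ as $t\to\infty$. The matrix $\Phi_\Gamma(\eta)$ is real-analytic on $[0,\infty)$, and $\Phi_\Gamma(0)$ deletes coordinate $j_i$.*

*Proof.* As $t\to\pm\infty$, the coefficient matrix converges exponentially to matrices that generate bounded semigroups, by Lemmas 2(b) and 3. The limit at $-\infty$ annihilates $q'$. Variation of constants and Gronwall's inequality give existence, uniqueness and boundedness.

Write $\eta=\eta_l$. By (8), the coordinates $(y_j)_{j\in J_{i-1}}$ and $\psi=\psi_i$ of $Z$ form the closed system
$$\dot y_j=-\eta\gamma_{ij}\psi,\qquad \dot\psi=\sum_{j\in J_{i-1}}\big(\eta+\eta_ik(\alpha_{ij})\big)\gamma_{ij}y_j-(2\eta+\eta_i+\eta_i\lambda_i)\psi .$$
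Consider this system for complex $\eta$. At $-\infty$ its matrix tends exponentially to $\operatorname{diag}(0,-2\eta-\eta_i)$. The Picard series started at $-\infty$ therefore converges locally uniformly for $\operatorname{Re}\eta>-\eta_i/2$. Hence $\psi(t)$ is analytic in $\eta$.

For $j\in J_i$ we have $|\gamma_{ij}(t)|\le Ce^{-c|t|}$. For real $\eta_0\ge0$, the limiting matrix at $+\infty$ has only nonpositive eigenvalues, by (11). So $|\psi(t)|\le Ce^{c|t|/2}$, uniformly for $\eta$ in a complex neighborhood of $\eta_0$. It follows that
$$y_j(+\infty)=q_j'-\eta\int_{-\infty}^{\infty}\gamma_{ij}\psi\,dt,\qquad j\in J_i,$$
is analytic near $\eta_0$. It is linear in $q'$ and equals $q_j'$ at $\eta=0$. ∎

### A.4 Establishing the Inductive Hypothesis

Put $T_0=0$ and
$$\tilde Y_l(t)=\varepsilon^{-1}e^{-\eta_lt}Y_l(t)=e^{-\eta_l(t-T_l)}Y_l(t).$$

**Hypothesis $H_i$.** There are a point $S_i$, times $t_i=T_i+o(\log d)$ and vectors $q_l^i\in\mathbb R^{J_i}$ such that, as $d\to\infty$,
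$$\theta(t_i)\to S_i,\qquad \sup_{[0,t_i]}\|\tilde Y_l\|=O(1),\qquad \Pi_i\tilde Y_l(t_i)\to q_l^i\qquad(l>i).$$

By (7), $H_0$ holds with $t_0=0$ and $q_l^0=g_l$.

**Lemma 5.** *Suppose $H_{i-1}$ holds and $q_i^{i-1}$ is regular, with orbit $\Gamma_i$. Then $\theta(T_i+\cdot)\to\Gamma_i$ locally uniformly, and $H_i$ holds with $q_l^i=\Phi_{\Gamma_i}(\eta_l)q_l^{i-1}$.*

*Proof.* **The plateau.** Let $M_0$ bound the suprema in $H_{i-1}$. Let $C_0\ge1$ bound the semigroups of Lemma 2(b) at $S_{i-1}$, and set $M=2C_0M_0$. Consider $t\le T_i-K$, up to the first time that some $\|\tilde Y_l\|$ with $l\ge i$ reaches $M$. Until then,
$$\|Y_l(t)\|\le M\varepsilon e^{\eta_lt}\le Me^{\eta_i(t-T_i)}.$$
Integrating the speed bound of Lemma 1 from time zero gives
$$\|v_l-\hat v_l\|+\|w_l-\hat w_l\|\le Ce^{\eta_i(t-T_i)}\qquad(l\ge i). \tag{13}$$

Let $r$ be the $*$-distance of the first $i-1$ pairs from their positions in $S_{i-1}$. By (10), these pairs follow the gradient flow of $\mathcal L^{(i-1)}$ up to an error $O(\sum_{l\ge i}\|Y_l\|)$. Lemma 2(a) gives $\dot r\le-cr+Ce^{\eta_i(t-T_i)}$ while $r$ is small. For large $K$ and $d$, it follows that $r$ stays small and that, for $t\ge t_{i-1}$,
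$$\|\theta(t)-S_{i-1}\|\le o(1)\,e^{-c(t-t_{i-1})}+Ce^{\eta_i(t-T_i)}. \tag{14}$$

The integral of $\|A_l(\theta)-A_l(S_{i-1})\|$ over the plateau is thus at most $o(1)+Ce^{-\eta_iK}$. For $K$ above a constant $K_0$ and $d$ large, Gronwall's inequality keeps $\|\tilde Y_l\|$ strictly below $M$. So these estimates hold up to $T_i-K$.

The length of the plateau tends to infinity. Variation of constants and Lemma 2(b) therefore give, for $l\ge i$,
$$\limsup_{d\to\infty}\Big(\|\theta(T_i-K)-S_{i-1}\|+\|\tilde Y_l(T_i-K)-q_l^{i-1}\|\Big)\le Ce^{-\eta_iK}. \tag{15}$$
The constant $C$ does not depend on $K\ge K_0$.

**The transition.** The functions $\theta(T_i+\cdot)$ and $\tilde Y_l(T_i+\cdot)$ are bounded and equicontinuous on compact intervals. Any subsequential limit solves the corresponding differential equations on $\mathbb R$. By (15), it satisfies the conditions at $-\infty$ in Lemmas 3 and 4.

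Uniqueness identifies the limits as $\Gamma_i$ and, for $l>i$, the solution $Z$ with $q'=q_l^{i-1}$. The whole sequence therefore converges. Choose $t_i-T_i\to\infty$ so slowly that it is $o(\log d)$ and the convergence remains uniform on $[T_i,t_i]$. The conclusions of Lemmas 3 and 4 at $+\infty$ now give $H_i$. ∎

### A.5 Completing the Proof

Suppose the first $i-1$ steps have succeeded. Then
$$q_i^{i-1}=\Phi(\eta_i)g_i,\qquad \Phi=\Phi_{\Gamma_{i-1}}\cdots\Phi_{\Gamma_1}.$$
The function $\Phi$ is determined measurably by $(\eta_a,g_a)_{a<i}$, and $\Phi(0)$ is a coordinate projection. Thus $\det(\Phi\Phi^\top)$ is analytic and not identically zero. Outside a discrete set of $\eta_i$, the vector $\Phi(\eta_i)g_i$ is a nondegenerate Gaussian, so it is almost surely regular. By induction and Fubini's theorem, for almost every $\eta$ all $m$ steps succeed almost surely.

Fix such a sample and $\delta>0$, and take $K$ large.

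- The claim on waiting pairs is (13).
- From time $T_i+K$ to $t_i$, pair $i$ is near its teacher because $\Gamma_i\to S_i$. It stays near on later plateaus by (14). It stays near during later transitions because it does not move along $\Gamma_a$ for $a>i$.
- The point $\theta(T_m+K)$ lies in an arbitrarily small neighborhood of the nondegenerate minimum $S_m$ of $\mathcal L$. The flow then stays near $S_m$ and converges exponentially, at a rate depending only on $m,\beta,\nu,\eta$.

Almost surely, then, the three claims hold for all sufficiently large $d$ with some finite $K$. They remain true when $K$ increases. Hence deterministic $K$ and $d_0$ achieve probability at least $1-\delta$. ∎

## B Proof of Theorem 2

All constants in this appendix are absolute.

### B.1 An Ascent Direction

Let $\varphi$ be smooth, with $\varphi(0)=0$, $\varphi'>0$ and $\varphi''\ge0$ on $[0,1]$. For $Q\in O(m)$ and an $m\times m$ matrix $\alpha$ with unit rows, put
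$$F(\alpha,Q)=\sum_{i,j}\varphi(\alpha_{ij})Q_{ij}^2 .$$

**Lemma 6.** *Suppose that $\alpha$ has nonnegative entries and that $a=\alpha_{ij}$ is maximal in its row and in its column. Suppose also that $s:=(1-Q_{ij}^2)^{1/2}>0$, and that for some $\mu>0$,*
$$\varphi'(\alpha_{il})Q_{il}^2=\mu\alpha_{il}\qquad(l\in[m]). \tag{16}$$
*Then along some geodesic through $(\alpha,Q)$ of speed at most $\sqrt6$,*
$$\ddot F\ge\frac{2\mu(1-a^2)}{s^2}-\frac{\sqrt2\,\|\nabla F\|}s .$$

*Proof.* We may assume $q:=Q_{ij}>0$. By (16),
$$\mu=\sum_l\alpha_{il}\varphi'(\alpha_{il})Q_{il}^2\le a\varphi'(a)=\mu a^2/q^2,$$
so $a\ge q$. Move the entry $(i,j)$ to the corner and write
$$Q=\begin{pmatrix}q&s\,r^\top\\ s\,p&B-q\,pr^\top\end{pmatrix},\qquad\|p\|=\|r\|=1 .$$
Orthogonality gives $Br=0$ and $B^\top p=0$. Varying $\phi$ in $(q,s)=(\cos\phi,\sin\phi)$, with $p,r,B$ fixed, is therefore a plane rotation of speed $\sqrt2$.

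Along this rotation, $F$ is a quadratic polynomial $\Psi(q)$ with
$$\tfrac12\Psi''=\varphi(a)-\sum_{b\ne i}\varphi(\alpha_{bj})p_b^2-\sum_{l\ne j}\varphi(\alpha_{il})r_l^2+\sum_{b\ne i,\,l\ne j}\varphi(\alpha_{bl})p_b^2r_l^2 .$$
The first sum is at most $\varphi(a)$, and the last is nonnegative. The middle sum is at most $\mu(1-a^2)/s^2$, by $\varphi(t)\le t\varphi'(t)$ and (16). Put $\Lambda=\mu(1-a^2)$. Then
$$F_{\phi\phi}=s^2\Psi''+\tfrac qsF_\phi\ge-2\Lambda-\sqrt2\,\|\nabla F\|/s .$$

Next move the row $\alpha_i$ along the great circle with parameter $z$ and initial velocity $(\delta_{lj}-a\alpha_{il})_l$. This velocity has squared norm $1-a^2$. Since $\varphi''\ge0$, we have $F_{zz}\ge-\Lambda$. Using $\partial_\phi Q_{il}^2=\frac{2q}s(Q_{il}^2-\delta_{lj})$ and (16),
$$F_{\phi z}=-\frac{2q}s\varphi'(a)(1-a^2)=-\frac{2a}{qs}\Lambda\le-\frac{2\Lambda}s .$$

Take $\dot\phi=1$ and $\dot z=-2/s$. The squared speed is $2+4(1-a^2)/s^2\le6$, and
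$$\ddot F\ge\Lambda\Big(-2+\frac8{s^2}-\frac4{s^2}\Big)-\frac{\sqrt2\,\|\nabla F\|}s .$$
Since $s\le1$, the claim follows. ∎

### B.2 The Experts Find the Subspace

**Lemma 7.** *Suppose $\nabla^2\mathcal L_0(W)\succeq-\frac1{4m}$ and $\|\nabla\mathcal L_0(W)\|\le(128m)^{-1/2}$. Then $W$ is within $C\sqrt m\,\|\nabla\mathcal L_0(W)\|$ of an orthonormal basis of $E^\star$.*

*Proof.* Put $G=W^\top W$ and
$$\lambda_i=w_i^\top(WW^\top-P)w_i=\sum_{l\ne i}G_{il}^2+\|(I-P)w_i\|^2 .$$
Let $s$ be the least singular value of the square matrix $(\gamma_{ij})$. Choose unit vectors $b\in\mathbb R^m$ and $e\in E^\star$ with $\|PWb\|=\|W^\top e\|=s$.

Suppose $s^2\le1/(32m)$. Then
$$1-s^2=b^\top(I-G)b+\|(I-P)Wb\|^2\le\tfrac14+\|G-I\|^2+\|(I-P)W\|^2=\tfrac14+\sum_i\lambda_i .$$
So some $\lambda_i\ge1/(2m)$. Move only $w_i$, in the direction $\xi=e-tw_i$ with $t=e^\top w_i$. Since $|t|\le s$, the Hessian form is
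$$\|(I-P)\xi\|^2+\|W^\top\xi\|^2-\lambda_i\|\xi\|^2\le2s^2+2t^2\lambda_i-(1-t^2)\lambda_i<-\tfrac1{4m}.$$
As $\|\xi\|\le1$, this is a contradiction. Hence $s^2>1/(32m)$.

The gradient is $N=WH-PW$, where $H=G-\operatorname{diag}(\lambda_i)$. From $PN=PW(H-I)$ we get
$$\|G-I\|\le\|H-I\|\le\|N\|/s\le\tfrac12 .$$
From $(I-P)N=(I-P)WH$ we then get $\|(I-P)W\|\le2\|N\|$. The polar factor of $PW$ is the required basis. ∎

### B.3 The Routers Find the Basis

Let $\mathcal R$ be $\mathcal L_1$ with $\tau(z)$ replaced by $z$. Let $\mathcal M$ be the manifold on which $W$ is an orthonormal basis of $E^\star$ and the routers are arbitrary unit vectors. On $\mathcal M$, the matrix $Q=(\gamma_{ij})$ is orthogonal.

On $\mathcal M$, distinct student terms of $\mathcal R$ are orthogonal, as are distinct teacher terms. Student term $i$ has squared norm $2+8(v_i^\top w_i)^2$, and its inner product with teacher term $j$ is $2\alpha_{ij}Q_{ij}^2$. Therefore
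$$\mathcal R=2m+\sum_i\big[4(v_i^\top w_i)^2-2v_i^\top y_i\big],\qquad y_i=\sum_jQ_{ij}^2u_j . \tag{17}$$
Here $y_i\perp w_i$ and $m^{-1/2}\le\|y_i\|\le1$.

**Lemma 8.** *There is $c_1>0$ with the following property. Suppose a point of $\mathcal M$ satisfies $g:=\|\nabla\mathcal R\|\le c_1m^{-3}$ and $\nabla^2\mathcal R\succeq-c_1m^{-3}$, with derivatives taken on $\mathcal M$. Then it is within $C\sqrt m\,g$ of $\Theta^\star$.*

*Proof.* **Routers.** Fix $i$, drop the index, and put $\hat y=y/\|y\|$. The gradient in $v$ is
$$n=(8ww^\top+\omega I)v-2y,\qquad \omega=2v^\top y-8(v^\top w)^2 .$$
The Hessian form in a unit direction orthogonal to $v$ and $w$ equals $\omega$, so $\omega\ge-c_1m^{-3}$. The component of $n$ along $\hat y$ gives
$$\omega\,v^\top\hat y\ge2\|y\|-\|n\|\ge m^{-1/2}.$$
Hence $\omega\ge m^{-1/2}$ and $v^\top\hat y>0$. The component orthogonal to $\hat y$ now gives $\|v-\hat y\|\le\sqrt{2m}\,\|n\|$.

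Replace every $v_i$ by $\hat y_i$, which moves the point by at most $\sqrt{2m}\,g$. Each summand of (17) involves a single pair and has its first three derivatives bounded by a constant. The gradient and Hessian thus change by $O(\sqrt m\,g)$.

For routers in $\operatorname{span}\{u_j\}$, we have $\mathcal R=2m-2F$ with $\varphi(t)=t$. At the new point, $\alpha_{ij}=Q_{ij}^2/\|y_i\|$ and
$$\|\nabla F\|\le C\sqrt m\,g,\qquad\nabla^2F\preceq Cc_1m^{-5/2}. \tag{18}$$

**Every row is concentrated.** Fix a small constant $c_0$. Call a row of $Q$ *settled* if it has an entry whose square is at least $1-c_0/m$. Suppose some row is not settled, and take the largest entry $a=\alpha_{ij}$ among all such rows.

Then $Q_{ij}^2\ge1/m$, so no settled row has its large entry in column $j$. A settled row $b$ therefore has $\alpha_{bj}\le2c_0/m\le a$. Lemma 6 applies, with $\mu=\|y_i\|$, $s^2\ge c_0/m$ and
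$$\mu(1-a^2)=\mu^{-1}\sum_{l\ne j}Q_{il}^4\ge s^4/m .$$
It gives $\ddot F\ge(2c_0-Cc_1c_0^{-1/2})m^{-2}$. For small $c_1$, this contradicts (18).

**Error bound.** All rows are now settled. After relabeling and changing signs, $Q=I+X$ with $\|X\|^2\le2c_0$. Row $i$ of each of $\alpha-I$ and $(\alpha_{ij}Q_{ij})-I$ has norm $O(1-Q_{ii}^2)$. So both matrices are $O(\|X\|^2)$.

The ambient gradient of $F$ in $Q$ is $2(\alpha_{ij}Q_{ij})$. Since $X+X^\top=-X^\top X$, its tangential part has norm
$$\|Q-Q^\top\|+O(\|X\|^2)=2\|X\|+O(\|X\|^2).$$
For small $c_0$, this gives $\|X\|\le\|\nabla F\|$. The claim follows from (18). ∎

### B.4 Completing the Proof

**Smoothness.** Extend $\mathcal L_1$ and $\mathcal R$ by their formulas to the product of unit balls. Each is $\frac12\|r\|^2$ for a residual $r$ that is a sum of terms depending on one pair each. Gaussian moment bounds give
$$\|r\|\le Cm,\qquad\|Dr\|\le C\sqrt m,\qquad\|D^2r\|,\|D^3r\|\le C .$$
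For $n\le3$, the $n$th derivative of $\tau(z)-z$ has modulus at most $C\beta^2|z|^{3-n}$. So the difference of the two residuals obeys the same bounds with an extra factor $\beta^2$.

Both residuals vanish on $\Theta^\star$. With $\Delta=\operatorname{dist}(\theta,\Theta^\star)\le3\sqrt m$, we obtain
$$\begin{gathered}
\|D^2\mathcal L_1\|,\ \|D^2\mathcal R\|,\ \|D^3\mathcal R\|\le Cm,\qquad\|D\mathcal L_1\|,\ \|D\mathcal R\|\le Cm\Delta,\\
\|D^2(\mathcal L_1-\mathcal R)\|\le C\beta^2m,\qquad\|D(\mathcal L_1-\mathcal R)\|\le C\beta^2m\Delta .
\end{gathered} \tag{19}$$

**Moving to $\mathcal M$.** Suppose the first alternative of Theorem 2 fails, and put $g=\beta^{-2}\|\nabla\mathcal L\|$. If $g>cm^{-3}$, the error bound follows from $\Delta\le3\sqrt m$. So assume $g\le cm^{-3}$. By (2) and (19),
$$\|\nabla\mathcal L_0\|\le C\beta^2(g+m\Delta),\qquad\nabla^2\mathcal L_0\succeq-C\beta^2m^{3/2}.$$
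For small $c$, Lemma 7 gives an orthonormal basis $W'$ of $E^\star$ with
$$b:=\|W-W'\|\le C\beta^2\sqrt m\,(g+m\Delta)\le1 .$$

**Transferring the derivatives.** Write $V=[v_1,\dots,v_m]$. A unit-speed geodesic of $\mathcal M$ through $(V,W')$ has the form $(V(t),e^{t\Omega}W')$, with $\Omega$ antisymmetric and supported on $E^\star$. Compare it with the curve $(V(t),e^{t\Omega}W)$ through $\theta$. At $t=0$, both curves have bounded velocity and acceleration. Their positions, velocities and accelerations differ by at most $b$.

Along the second curve, $\mathcal L_0$ is constant. The first derivative of $\mathcal L_1$ along it is therefore at most $Cg$ in modulus, and the second is at least $-C(cm^{-3}+g)$. Using (19) to pass to $\mathcal R$ and to the first curve, we obtain at $(V,W')$, on $\mathcal M$,
$$\|\nabla\mathcal R\|\le C\big(g+\beta^2m\Delta+m^{3/2}b\big)\le C\big(g+\beta^2m^3\Delta\big)\le Ccm^{-3},$$
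$$\nabla^2\mathcal R\succeq-C\big(cm^{-3}+g+\beta^2m^{3/2}+m^{3/2}b\big)\succeq-Ccm^{-3}.$$

For small $c$, Lemma 8 applies and gives
$$\Delta\le b+C\sqrt m\,\big(g+\beta^2m^3\Delta\big)\le C\sqrt m\,g+C\beta^2m^{7/2}\Delta .$$
The last term is at most $\Delta/2$. Hence $\Delta\le C\sqrt m\,g$, which implies the error bound. ∎

## C Proof of Theorem 3

Orthonormal bases of $E^\star$ minimize $\mathcal L_0$, and points of $\Theta^\star$ minimize $\mathcal L$. For the first stage, the converse is Lemma 7 with zero gradient.

In the second stage, every point is split and $Q=(\gamma_{ij})$ is orthogonal. So (3) reads
$$\mathcal L=\tfrac12\Big(m\kappa(1)-\sum_{i,j}\kappa(\alpha_{ij})Q_{ij}^2\Big).$$
Take a second-order critical point. Stationarity in $v_i$ gives
$$\sum_l\kappa'(\alpha_{il})Q_{il}^2u_l=\mu_iv_i .$$
The left side is nonzero, so $\mu_i\ne0$ and $v_i\in\operatorname{span}\{u_l\}$.

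Since $d>2m$, there is a unit direction orthogonal to all teacher vectors. Moving $v_i$ in that direction gives second derivative $\mu_i/2$, so $\mu_i>0$. Thus $\alpha$ has nonnegative unit rows, has the same support as $Q$, and satisfies (16) with $\varphi=\kappa$.

Suppose some row of $Q$ has at least two nonzero entries. Choose the largest $a=\alpha_{ij}$ among all such rows. Every remaining row is a signed coordinate vector, so it vanishes in column $j$. Hence $a$ is maximal in its row and column, and both $a$ and $|Q_{ij}|$ are less than one. Lemma 6 then gives a direction in which $\mathcal L$ has negative curvature, a contradiction.

So $Q$ is a signed permutation matrix, and (16) matches each router to the same teacher pair as its expert. The point lies in $\Theta^\star$. ∎
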